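# The Lipschitz Feedback Value of the Equal-Speed Game of Protecting a Plane or Any Closed Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ pursuers protects a closed target in $\mathbb R^n$, $n\ge2$, from one evader. All players have the same speed, capture is pointwise, and the pursuers use locally Lipschitz state feedback. We determine exactly what such feedback can guarantee. An explicit decentralized law confines the evader to a region bounded by hyperboloids, and every other law concedes a region of the same form. When the target is a hyperplane, this gives the guaranteed value at every state, including the singular surface, and a necessary and sufficient condition for a positive value to be attained. For a hyperplane and $N=n$, the usual law of aiming at the current interception point is defeated from every interior winning state, and no single locally Lipschitz law is optimal from all these states. For every closed target and every $N$, however, a single smooth law is $\varepsilon$-optimal from all interior winning states.

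## I. Introduction

In a reach-avoid game an evader approaches a target while a team of pursuers tries to intercept it. The standard tool is the geometric method of Isaacs [1]. One computes the dominance region of the evader, that is, the set of points it reaches first, and sends every player to the point of this region nearest to the target. Whether the pursuers can enforce the resulting outcome depends on what they are able to measure.

Several papers have justified the method. Feedback strategies for faster pursuers are given in [2] for a plane and in [3] for convex targets. Reference [4] confines a slower evader to any neighborhood of its initial Apollonius disk. Reference [5] treats nonconvex terminal costs for faster pursuers by means of viscosity solutions. Two recent papers allow equal speeds. Ivanov and Koshkin [6] prove that a sampled version of the method is exactly optimal for convex targets and positive capture radii, and they note that both hypotheses are essential. Zhao and Ji [7] obtain the geometric value for every closed target, also with point capture, but their pursuers observe the evader's current control. An example in the appendix of [8] indicates that this information matters when the dominance region touches the target twice.

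The closest work is that of Garcia, Weintraub, Casbeer, and Pachter [9], which follows the barrier construction of [10]. It considers three equal-speed pursuers who protect a plane in $\mathbb R^3$, with point capture and state feedback. Its main theorem computes the geometric value, verifies the Hamilton-Jacobi-Isaacs (HJI) equation, and presents aiming at the current interception point as the saddle-point strategy. Its Section IV-A observes that the pursuers must change guidance on the boundary of their projected convex hull, and leaves the design of such strategies open.

In this paper we keep equal speeds and point capture, and we solve the pursuers' problem over locally Lipschitz feedback. Theorem 1 describes exactly the regions to which the evader can be confined. It yields the guaranteed value for every dimension, team size, closed target, and initial state. For a hyperplane, Theorem 2 gives explicit saddle-point strategies, without switching, whenever the geometric value is positive and the interception point is unique. Theorem 5 evaluates the guarantee at all states of that game. On the singular surface it can lie strictly between zero and the geometric value.

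These strategies contain constants computed from the initial state, as in [4]. Optimal strategies that are independent of the initial state need not exist in differential games [11], although discontinuous near-optimal ones can be constructed [12]. Theorem 3 shows that the aiming law of [9] loses from every interior winning state, and that no single locally Lipschitz law is optimal from all of them. Theorem 4 shows that a single smooth law suffices on the interior of the winning region, for any closed target, if an arbitrarily small loss is accepted.

Section II formulates the game. Section III constructs the strategies, and Section IV determines the winning regions for a hyperplane. Examples and conclusions follow in Sections V and VI.

## II. The Differential Game in $\mathbb R^n$

The evader $E$ and the pursuers $P_1,\dots,P_N$ have positions $e,p_1,\dots,p_N\in\mathbb R^n$, where $n\ge2$. The state is $\mathbf x=(e,p_1,\dots,p_N)$, and

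$$\dot e=u_E,\qquad \dot p_i=u_i,\qquad |u_E|,|u_i|\le1. \tag{1}$$

All controls that we construct are unit vectors, so the results also hold for the control set $|u|=1$ of [9].

The target $\Omega_G$ is a nonempty closed set, and $\phi(y)=\operatorname{dist}(y,\Omega_G)$. The *plane game* is the case $\Omega_G=\{y:z(y)\le0\}$, where $z$ is the last coordinate. Let $\mathcal X$ be the set of states with $e\notin\Omega_G$ and $e\ne p_i$ for all $i$. Play ends at the first time $t_f$ at which the state leaves $\mathcal X$. The evader minimizes, and the pursuers maximize,

$$J=\phi(e(t_f)). \tag{2}$$

As in [9], non-termination is the worst outcome for $E$, and we score it as $J=+\infty$.

**Definition 1.** A *feedback strategy at* $\mathbf x_0$ is a locally Lipschitz map $U=(U_1,\dots,U_N)$, with $|U_i|\le1$, on an open subset of $\mathcal X$ containing $\mathbf x_0$. For every measurable $u_E$, the motion from $\mathbf x_0$ with $u_i=U_i(\mathbf x)$ must remain in this subset for all $t<t_f$. The *feedback value* is

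$$V_F(\mathbf x_0)=\sup_U\ \inf_{u_E(\cdot)}J. \tag{3}$$

The pursuers' *winning region* is $\{V_F>0\}$.

Put $r_i=p_i-e$, $\rho_i=|r_i|$, and

$$H_i(y)=\tfrac12\big(|y-p_i|^2-|y-e|^2\big)=\tfrac12\rho_i^2-r_i\cdot(y-e). \tag{4}$$

For a team $T\subseteq\{1,\dots,N\}$, the dominance region and the geometric value are

$$\mathcal D_T=\{y:H_i(y)\ge0\text{ for all }i\in T\},\qquad V_T=\inf_{\mathcal D_T}\phi. \tag{5}$$

We omit $T$ for the full team.

If $E$ runs straight to $y\in\mathcal D$, it cannot be captured before it arrives, because every $H_i$ is positive on $[e,y)$. By continuing toward a nearest target point, it obtains $J\le\phi(y)$. Hence $V_F\le V$. In the plane game the infima in (5) are attained, by linear programming, so $E$ can always obtain $J\le V$.

In general, $V_F$ is what the pursuers can guarantee against an evader who knows their law. Where $V_F=V$, the evader does not need this knowledge, and $V_F$ is the Value of the game.

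We describe the bisector $H_i=0$ by $\omega_i\cdot y=c_i$, where

$$\omega_i=r_i/\rho_i,\qquad m_i=(e+p_i)/2,\qquad c_i=\omega_i\cdot m_i.$$

When one pursuer is considered we drop its index. We write $y_\perp=y-(y\cdot\omega)\omega$ and $Ry=y-2(y\cdot\omega)\omega$.

**Lemma 1.** For $g\in\mathbb R^n$ and $\beta\in\mathbb R$, along any motion,

$$g\cdot\dot\omega+\beta\dot c=Z\cdot(u-Ru_E),\qquad Z=\frac{(g+\beta m)_\perp}{\rho}+\frac\beta2\,\omega. \tag{6}$$

Moreover, $Z=0$ only if $\beta=0$ and $g_\perp=0$.

*Proof.* Differentiation gives $\dot\omega=(u-Ru_E)_\perp/\rho$ and $\dot c=m\cdot\dot\omega+\frac12\omega\cdot(u-Ru_E)$. This proves (6). The two terms of $Z$ are orthogonal, which gives the last claim. $\square$

In particular, the classical mirror strategy $u=Ru_E$ keeps the bisector fixed and guarantees $V$. It requires the evader's current control.

## III. Optimal Strategies

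Fix the initial state. Choose unit vectors $\mathbf a=(a_1,\dots,a_N)$ and a number $0<\delta<\frac12\min_i\rho_i$. We call such a pair $(\mathbf a,\delta)$ *admissible*. Using the initial positions, define the open set

$$\mathcal E(\mathbf a,\delta)=\{y:\ |y-e|<\delta+|y-p_i-\delta a_i|\text{ for all }i\}. \tag{7}$$

These are the points that $E$ reaches first if each $P_i$ must hold the heading $a_i$ for time $\delta$. Each inequality removes the convex region bounded by one sheet of a hyperboloid.

The $i$th inequality is equivalent to

$$h_i(y):=H_i(y)+\delta\big(|y-e|-a_i\cdot(y-p_i)\big)>0. \tag{8}$$

Indeed, $2h_i=|y-p_i-\delta a_i|^2-(|y-e|-\delta)^2$, and the factor $|y-p_i-\delta a_i|+|y-e|-\delta$ is at least $\rho_i-2\delta>0$.

We now define a law for each pursuer. Place the origin at $e(0)$ and let $b=p(0)+\delta a$. In terms of the current $\omega,c,m,\rho$, set

$$\begin{aligned}
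\mu&=\max\{2c-b\cdot\omega,\,0\}, &\lambda&=b\cdot\omega+\mu,\\
F&=|\lambda\omega-b|^2-\delta^2, &\beta&=4\mu+|F|/\delta,
\end{aligned} \tag{9}$$

and

$$u=-\frac{Z}{|Z|},\qquad Z=\frac{(\beta m-2\lambda b)_\perp}{\rho}+\frac\beta2\,\omega. \tag{10}$$

When $\beta>0$, the pursuer aims at the orthogonal projection of $(2\lambda/\beta)b$ onto its current bisector. It measures only its own position and that of $E$.

The following theorem is our main result.

**Theorem 1.** Consider the game (1)-(3) with any nonempty closed target and any $\mathbf x_0\in\mathcal X$.

(i) For every admissible $(\mathbf a,\delta)$, the law (10) is locally Lipschitz on $\mathcal X$ and keeps $e(t)\in\mathcal E(\mathbf a,\delta)$ for all $t<t_f$, whatever $E$ does.

(ii) For every feedback strategy at $\mathbf x_0$ there is an admissible $(\mathbf a,\delta)$ with the following property. If $E$ runs straight toward any point of $\mathcal E(\mathbf a,\delta)$, then it reaches that point, or meets the target on the way, without being captured.

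Consequently,

$$V_F(\mathbf x_0)=\sup_{(\mathbf a,\delta)}\ \inf_{\mathcal E(\mathbf a,\delta)}\phi, \tag{11}$$

and the supremum in (3) is attained if and only if the one in (11) is attained.

*Proof.* Take $e(0)=0$ throughout.

(i) Consider one pursuer, and note that $|b|>\delta$. Since $\lambda\omega-b=\mu\omega-b_\perp$, we have

$$F=|b|^2-(b\cdot\omega)^2+\mu^2-\delta^2.$$

If $\beta=0$, then $\mu=F=0$, so $|b_\perp|=\delta$ and $\lambda^2=|b|^2-\delta^2>0$. By Lemma 1, $Z$ therefore never vanishes, and (10) is locally Lipschitz.

The function $F$ is $C^1$ in $(\omega,c)$, and $\dot F=-2\lambda b\cdot\dot\omega+4\mu\dot c$. Lemma 1 with $g=-2\lambda b$ gives, almost everywhere,

$$\dot F+\frac{|F|}{\delta}\,\dot c=-|Z|-Z\cdot Ru_E\le0.$$

On compact subintervals of $[0,t_f)$ the derivative $\dot c$ is bounded, so $\dot F\le C|F|$.

The point $q=\lambda\omega$ is the point of the ray $\{s\omega:s\ge2c\}$ nearest to $b$. At $t=0$ this ray starts at $p(0)$, whose distance from $b$ is $\delta$. Thus $F(0)\le0$, and Gronwall's inequality gives $F\le0$ for all $t<t_f$. In other words, $|q-b|\le\delta$.

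It follows that $q\neq0$. Since $\lambda(0)>0$, continuity gives $\lambda>0$ throughout. Also $\omega\cdot e<c\le\lambda/2$, and so

$$|e-q|^2-|e|^2=\lambda(\lambda-2\omega\cdot e)>0.$$

Therefore $|e|<|e-q|\le\delta+|e-b|$, which is the inequality in (7).

(ii) Let $U$ be $L$-Lipschitz on a ball about $\mathbf x_0$ contained in its domain. Choose $\tau>0$ so that all motions stay in this ball up to time $\tau$, and so that $2\tau<\min_i\rho_i$ and $\exp(L\tau)\le3/2$.

Fix one pursuer. Here $r,\rho,R,H$ refer to the initial state. When $E$ holds the unit heading $v$, write the pursuer's position at time $\tau$ as $r+\tau w(v)$, where $|w(v)|\le1$. For two headings $v,v'$, the evader's positions differ by at most $\tau|v-v'|$ on $[0,\tau]$. Gronwall's inequality, applied to the positions of the whole team, gives

$$|w(v)-w(v')|\le(\exp(L\tau)-1)|v-v'|\le\tfrac12|v-v'|. \tag{12}$$

Let $v^*$ minimize $|w(v)-Rv|$ on the unit sphere. Put $a=Rv^*$ and $\delta=\tau/64$. Since $R$ is an isometry, (12) yields

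$$\tfrac12|v-v^*|\le|w(v)-Rv|+|w(v^*)-Rv^*|\le2|w(v)-Rv|.$$

Hence, for every unit $v$,

$$|w(v)-Rv|\ge\tfrac14|a-Rv|. \tag{13}$$

Let $y=sv$ with $s=|y|$. By (4), $y-r=sRv-2H(y)r/\rho^2$. Expanding the squares, we obtain for every $t$ and $w$

$$\begin{aligned}
|y-r-tw|^2-(s-t)^2={}&2\Big(1+\frac{2t\,w\cdot r}{\rho^2}\Big)H(y)\\
&+ts|w-Rv|^2+t(s-t)(1-|w|^2).
\end{aligned} \tag{14}$$

Suppose that $s>\tau$, that $E$ runs toward $y$, and that at time $\tau$ the pursuer is at least as close to $y$ as $E$ is. Then the left side of (14) is nonpositive for $t=\tau$ and $w=w(v)$. The factor in large parentheses lies in $(0,2)$, and the last term is nonnegative. With (13), this gives

$$-H(y)\ge\frac{\tau s}{4}|w(v)-Rv|^2\ge\delta s|a-Rv|^2.$$

Now apply (14) with $t=\delta$ and $w=a$. The factor in large parentheses is at least $1/2$, so the right side is at most $H(y)+\delta s|a-Rv|^2\le0$. Thus $y$ violates this pursuer's inequality in (7).

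Choose $a_i$ in this way for each pursuer, and let $y\in\mathcal E(\mathbf a,\delta)$. If $|y|\le\tau$, then $E$ arrives before any capture is possible. If $|y|>\tau$, we have shown that at time $\tau$ it is strictly closer to $y$ than every pursuer. The rest of its run is then safe, including the arrival.

Finally, (i) guarantees $J\ge\inf_{\mathcal E}\phi$, by continuity of $\phi$. In (ii), $E$ obtains $J\le\phi(y)$ for any $y\in\mathcal E$ by continuing toward the target. This proves (11) and the statement on attainment. $\square$

*Remark.* The proof of (ii) uses only that $w$ is $\frac12$-Lipschitz for some small $\tau$. This also holds for deterministic strategies with a positive measurement delay or a positive first sampling interval, since $w$ is then constant. Such strategies cannot improve on (11), even with unlimited memory. The mirror strategy avoids the bound because it has $w(v)=Rv$.

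The next theorem gives saddle-point strategies for the plane game.

**Theorem 2.** In the plane game, assume that $V(\mathbf x_0)>0$ and that $\mathcal D$ has exactly one lowest point $I^*$. Let $A=\{i:H_i(I^*)=0\}$. Then

$$\kappa:=\min_{|\zeta|=1,\ z(\zeta)\le0}\ \max_{i\in A}\ r_i\cdot\zeta>0.$$

Take $a_i=(I^*-p_i)/|I^*-p_i|$ and an admissible $\delta\le\kappa/2$. The law (10), together with the evader's run to $I^*$ followed by vertical descent, is a saddle point with Value $V=z(I^*)$.

*Proof.* Suppose that a unit $\zeta$ with $z(\zeta)\le0$ had $r_i\cdot\zeta\le0$ for all $i\in A$. For small $s>0$, the point $I^*+s\zeta$ would lie in $\mathcal D$ and be at least as low as $I^*$. Hence $A\neq\emptyset$ and $\kappa>0$.

Let $z(y)\le V$. Some $i\in A$ has $H_i(y)=-r_i\cdot(y-I^*)\le-\kappa|y-I^*|$. The coefficient of $\delta$ in (8) is 2-Lipschitz and vanishes at $I^*$. Thus $h_i(y)\le(2\delta-\kappa)|y-I^*|\le0$, and $y\notin\mathcal E(\mathbf a,\delta)$. Theorem 1 gives $J\ge V$ against every evader. The evader's run gives $J\le V$ against every pursuit. $\square$

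We next ask whether one law can serve all initial states. Let $\Xi$ be the compact, possibly empty, set of limits of $y_k/|y_k|$ with $y_k\in\Omega_G$ and $|y_k|\to\infty$. Let $O$ be the open set of tuples $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$ of unit vectors such that every $\xi\in\Xi$ has $\omega_i\cdot\xi>0$ for some $i$. Define

$$\mathcal R=\{\mathbf x\in\mathcal X:\ V>0,\ \boldsymbol\omega\in O\}.$$

Let $M$ be the open set of pairs $(\boldsymbol\omega,\mathbf c)\in O\times\mathbb R^N$ for which the inequalities $\omega_i\cdot y<c_i$ have a common solution. We regard $V$ also as a function on $M$.

**Lemma 2.** The function $V$ is continuous on $M$, and $\mathcal R$ is the interior of $\{\mathbf x\in\mathcal X:V>0\}$.

*Proof.* Solutions of the strict inequalities are dense in $\mathcal D$ and persist under small perturbations. This gives upper semicontinuity.

For lower semicontinuity, take a sequence converging in $M$ and points $y_k\in\mathcal D_k$ with $\phi(y_k)\le V_k+1/k$. The numbers $\phi(y_k)$ are bounded. If $(y_k)$ were unbounded, it would have a limiting direction $\xi\in\Xi$ with $\omega_i\cdot\xi\le0$ for all $i$, which is excluded. So it is bounded, and its cluster points lie in $\mathcal D$. This proves continuity, and hence $\mathcal R$ is open.

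If $\boldsymbol\omega\notin O$, choose $\xi\in\Xi$ with all $\xi\cdot r_i\le0$. An arbitrarily small displacement of $e$ along $\xi$ makes these inequalities strict. Then $\mathcal D$ contains distant target points, and $V=0$. $\square$

In the plane game, $V>0$ excludes descending rays in $\mathcal D$. So $\mathcal R$ consists of the states with $V>0$ at which the horizontal projection of $e$ is interior to the projected convex hull of the pursuers.

Suppose also that $N=n$. On $\mathcal R$, linear programming duality gives $\nu_i\ge0$ with $\sum\nu_ir_i=-(0,\dots,0,1)$. The horizontal projections $\bar r_i$ are the vertices of a simplex with the origin in its interior. Their linear relations are therefore multiples of a single relation with positive coefficients. It follows that all $\nu_i>0$ and that the $r_i$ are linearly independent.

The bisectors thus meet at one point $I^*(\mathbf x)$. Since $z(y)-z(I^*)=\sum\nu_iH_i(y)$, this is the only lowest point of $\mathcal D$, and Theorem 2 applies on all of $\mathcal R$. For $n=3$, $z(I^*)$ is the function computed in [9], and the pursuit law proposed there is

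$$u_i=\frac{I^*(\mathbf x)-p_i}{d},\qquad d=|I^*-e|=|I^*-p_i|. \tag{15}$$

**Theorem 3.** Consider the plane game with $N=n$ and any $\mathbf x_0\in\mathcal R$. Against every feedback strategy that agrees with (15) on $\mathcal R$, the evader can obtain $J=0$. Moreover, no single feedback strategy guarantees $J\ge V(\mathbf x_0)$ from every $\mathbf x_0\in\mathcal R$.

*Proof.* While the state is in $\mathcal R$, let $E$ use the heading that (15) assigns to $P_1$. Then $r_1$ is constant and $\frac{d}{dt}(p_i-p_1)=-(p_i-p_1)/d$. Hence

$$r_i=r_1+\sigma\,(r_i(0)-r_1),\qquad \dot\sigma=-\sigma/d,\qquad \sigma(0)=1.$$

These vectors are linearly independent for every $\sigma>0$. So no capture occurs, and the circumradius $d$ is a continuous function of $\sigma\in(0,1]$. Since $\bar r_1\ne0$, all $\bar r_i\cdot\bar r_1$ are positive for small $\sigma$, which is impossible in $\mathcal R$. Thus, in finite time, either $E$ reaches the plane or the motion first leaves $\mathcal R$ at a state $\mathbf x_1\in\mathcal X$.

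If $V(\mathbf x_1)=0$, then $E$ can obtain $J=0$. Otherwise there is a horizontal unit vector $\xi$ with all $\xi\cdot r_i\le0$. By continuity, $U_i(\mathbf x_1)\cdot r_i=-\rho_i^2/(2d)<0$. Therefore $U_i(\mathbf x_1)\cdot\xi<1$ whenever $\xi\cdot r_i=0$. After a short run of $E$ along $\xi$, all $\xi\cdot r_i$ are negative. Then $\mathcal D$ contains a descending ray, and $E$ reaches the plane.

For the second claim, suppose that $U_j$ differs from (15) at some $\mathbf x_0\in\mathcal R$. Let $E$ run toward the fixed point $y=I^*(\mathbf x_0)$. All $H_i(y)$ stay nonnegative, and initially $\frac d{dt}H_j(y)=d-(y-p_j)\cdot U_j>0$. Shortly afterwards the state is still in $\mathcal R$, and $y$ is a point of $\mathcal D$ other than its unique lowest point. So $V$ has decreased, and $E$ obtains $J<V(\mathbf x_0)$. A law that is optimal on all of $\mathcal R$ must therefore agree with (15), contrary to the first claim. $\square$

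The HJI computation of [9] is valid on $\mathcal R$. The difficulty is that (15) does not keep the state in $\mathcal R$. The following law does.

**Theorem 4.** For any $N$, any nonempty closed target, and any $0<\varepsilon<1$, there is a $C^\infty$ map $U$ on $\mathcal R$, with $|U_i|=1$, which is a feedback strategy at every $\mathbf x_0\in\mathcal R$ and guarantees

$$J\ge V(\mathbf x_0)-\varepsilon\min\{1,V(\mathbf x_0)\}. \tag{16}$$

In particular, $V_F=V$ on $\mathcal R$, and $\mathcal R$ is the interior of the winning region.

*Proof.* Let $\eta=\varepsilon/3$. On the open set $M_+=M\cap\{V>0\}$, the function $f=V+\log V$ is continuous and nonincreasing in each $c_i$. We first smooth it by a standard partition of unity argument (compare [13]).

Put $Q=\frac{\eta}{\pi N}\sum_i\arctan c_i$. Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $M_+$, with compact supports in product charts that have the $c_i$ among their coordinates. Mollification in the $j$th chart gives a smooth $f_j$ near the support of $\chi_j$, with $\partial_{c_i}f_j\le0$. We choose it so that, on this support,

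$$|f_j-f|\le\eta/2,\qquad |f_j-f|\,|\partial_{c_i}\chi_j|\le2^{-j-1}\partial_{c_i}Q\quad\text{for all }i.$$

Since $\sum_j\partial_{c_i}\chi_j=0$, the smooth function $\tilde f=\sum_j\chi_jf_j-Q$ satisfies $|\tilde f-f|\le\eta$ and $\partial_{c_i}\tilde f<0$.

Next choose a smooth $\Theta:O\to[0,\infty)$ with compact sublevel sets. By Lemma 2, for each integer $k\ge1$ the set

$$C_k=\{\mathbf x\in\mathcal R:\ |\mathbf x|\le k,\ \min_i\rho_i\ge1/k,\ V\ge1/k,\ \Theta\le k+1\}$$

is compact. Let $L_k>0$ bound $|d\tilde f/dt|$ on $C_k$ over all controls. Choose a smooth $\psi:[0,\infty)\to[0,\eta]$ such that each $[k,k+1]$ contains at least $L_k/\eta$ disjoint intervals $[s,s']$ with $\psi(s)=0$ and $\psi(s')=\eta$. Define

$$W=\tilde f-\psi(\Theta(\boldsymbol\omega)).$$

Lemma 1 gives $\dot W=\sum_iZ_i\cdot(u_i-R_iu_E)$ with smooth $Z_i$. Each $Z_i$ is nonzero because $\partial_{c_i}W<0$. Set $U_i=Z_i/|Z_i|$. Then $\dot W\ge0$ against every evader, so $f(t)\ge f(0)-\varepsilon$ as long as the state is in $\mathcal R$. This implies

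$$V(t)\ge V(0)-\varepsilon\qquad\text{and}\qquad V(t)\ge\exp(-\varepsilon)V(0)\ge(1-\varepsilon)V(0).$$

It remains to show that the motion cannot leave $\mathcal R$ before capture. Suppose that its maximal interval of existence in $\mathcal R$ is $[0,t_1)$, with $t_1<\infty$ and no capture at $t_1$. For all large $k$, the first three conditions defining $C_k$ hold on this interval. So $\Theta$ is unbounded along the motion, since otherwise the motion would stay in a compact subset of $\mathcal R$ and could be continued.

For large $k$, consider one of the chosen intervals $[s,s']\subset[k,k+1]$. Between the first times at which $\Theta$ equals $s$ and $s'$, the state lies in $C_k$. Since $W$ does not decrease, $\tilde f$ gains at least $\eta$ between these times, which takes time at least $\eta/L_k$. The first passage from level $k$ to level $k+1$ thus takes at least one unit of time. This holds for every large $k$ and contradicts $t_1<\infty$.

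Finally, $\phi(e(t))\ge V(t)$, and letting $t\to t_f$ gives (16). $\square$

## IV. The Barrier Surface

We now evaluate (11) at every state of the plane game. This solves both the Game of Kind and the pursuers' Game of Degree. For a team $T$, define the convex cone of horizontal escape directions

$$K_T=\{\xi:\ z(\xi)=0,\ \xi\cdot r_i\le0\text{ for all }i\in T\}. \tag{17}$$

Write $K$ for the cone of the full team. The *singular surface* is the set where $V>0$ and $K\ne\{0\}$.

**Theorem 5.** At every state $\mathbf x_0\in\mathcal X$ of the plane game,

$$V_F=\begin{cases}
V, & K=\{0\}\text{ or }K\text{ is a ray},\\[2pt]
\displaystyle\max_{(T,T')}\min\{V_T,V_{T'}\}, & K\text{ is a line},\\[6pt]
0, & \dim K\ge2.
\end{cases} \tag{18}$$

The maximum is over the partitions of the pursuers into two teams with $K_T=K_{T'}=K$, and it is zero if there is no such partition. If $V_F>0$, some feedback strategy guarantees $J\ge V_F$ if and only if $\mathcal D$ has exactly one lowest point.

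*Proof.* Denote the right side of (18) by $V^*$, and note that $V^*\le V$.

*Upper bound.* Fix an admissible $(\mathbf a,\delta)$ and write $\mathcal E=\mathcal E(\mathbf a,\delta)$. We use two facts.

First, suppose that $H_i(y)\ge0$ and $h_i(y)\le0$. Then equality holds throughout

$$|y-e|\le|y-p_i|\le\delta+|y-p_i-\delta a_i|.$$

So $y$ lies both on the bisector and on the ray from $p_i$ along $a_i$. There is at most one such point, and there is none if $a_i\cdot r_i=0$.

Second, for every $y$ and every unit $\zeta$,

$$\lim_{s\to\infty}\frac{h_i(y+s\zeta)}{s}=\ell_i(\zeta):=-r_i\cdot\zeta+\delta(1-a_i\cdot\zeta). \tag{19}$$

For a unit $\xi\in K$, let $T(\xi)=\{i:a_i=\xi,\ r_i\cdot\xi=0\}$. Different directions give disjoint teams, and $\ell_i(\xi)>0$ for $i\notin T(\xi)$. Choose $y\in\mathcal D_{T(\xi)}$ with $\phi(y)=V_{T(\xi)}$. For large $s$, the point $y+s\xi$ satisfies (8) for every $i$. For $i\in T(\xi)$ this follows from the first fact, and for the other pursuers from (19). Since $\mathcal E$ is open,

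$$\inf_{\mathcal E}\phi\le V_{T(\xi)},\quad\text{with strict inequality if }V_{T(\xi)}>0. \tag{20}$$

If $\dim K\ge2$, there are infinitely many unit $\xi\in K$. Some $T(\xi)$ is then empty, and (20) gives $\inf_{\mathcal E}\phi=0$.

Let $K=\mathbb R\xi$ be a line. Suppose that $K_{T(\xi)}$ contains a vector $\eta\notin K$. Let $\zeta$ be the unit vector along $\xi+t\eta$, with $t>0$ small. For $i\in T(\xi)$ we have $r_i\cdot\zeta\le0$ and $\zeta\ne a_i$, so $\ell_i(\zeta)>0$. For the other pursuers $\ell_i(\zeta)>0$ by continuity. Applying (19) to a point $y$ of the goal plane gives $\inf_{\mathcal E}\phi=0$. The same argument applies to $-\xi$.

In the remaining case $K_{T(\xi)}=K_{T(-\xi)}=K$. Enlarge these two teams to a partition. This preserves their cones and does not decrease their values, so (20) gives $\inf_{\mathcal E}\phi\le V^*$. Together with $V_F\le V$ and (11), we have proved $V_F\le V^*$ in all cases.

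*Lower bound.* Assume $V^*>0$. We choose $\mathbf a$ so that

$$K_{T(\xi)}=\mathbb R\xi\quad\text{and}\quad V_{T(\xi)}\ge V^*\quad\text{for every unit }\xi\in K. \tag{21}$$

If $K=\{0\}$, any $\mathbf a$ will do. If $K$ is a line, assign its two unit directions to the teams of a maximizing partition. If $K$ is the ray along $\xi$, take every $a_i=\xi$. In this last case $r_i\cdot\xi<0$ for $i\notin T(\xi)$. Adding a large multiple of $\xi$ therefore takes any point of $\mathcal D_{T(\xi)}$ into $\mathcal D$, and any vector of $K_{T(\xi)}$ into $K$. This proves (21).

Suppose that $V_F<\alpha<V^*$. By (11) there are $\delta_k\to0$ and $y_k\in\mathcal E(\mathbf a,\delta_k)$ with $z(y_k)\le\alpha$. By (8), a cluster point of $(y_k)$ would lie in $\mathcal D$, contrary to $V>\alpha$. So, along a subsequence, $|y_k|\to\infty$ and $(y_k-e)/|y_k-e|\to\xi$. Dividing (8) by $|y_k-e|$ shows that all $r_i\cdot\xi\le0$. Also $z(\xi)\le0$, and $V>0$ forces $z(\xi)=0$. Thus $\xi\in K$.

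Write $y_k=e+s_k\xi+w_k$, with $w_k\perp\xi$ and, for large $k$, $s_k>0$. Then $z(e+w_k)\le\alpha$. Since $|y_k-e|\le s_k+|w_k|$, (8) gives

$$H_i(e+w_k)+\delta_k|w_k|>0,\qquad i\in T(\xi).$$

If $(w_k)$ has a cluster point, then $V_{T(\xi)}\le\alpha$, contrary to (21). Otherwise a subsequence of $w_k/|w_k|$ tends to a unit vector $\eta\perp\xi$ with $z(\eta)\le0$ and $r_i\cdot\eta\le0$ for $i\in T(\xi)$. Since $V_{T(\xi)}>0$, this vector is horizontal. Hence $\eta\in K_{T(\xi)}$, again contrary to (21). This proves (18).

*Attainment.* Let $V_F>0$. If the lowest point is unique, Theorem 2 applies. If $K\ne\{0\}$, the lowest point is not unique, and the upper bound argument with the strict inequality in (20) gives $\inf_{\mathcal E}\phi<V_F$ for every $(\mathbf a,\delta)$.

Finally, let $K=\{0\}$ and let the lowest point be non-unique. By convexity there are infinitely many lowest points. By the first fact above, at most $N$ of them lie outside the open set $\mathcal E$. Thus $\inf_{\mathcal E}\phi<V$ for every $(\mathbf a,\delta)$. Theorem 1 completes the proof. $\square$

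**Corollary 1.** In the plane game, $V_F>0$ requires $N\ge n$. For $N=n=3$, the pursuers win exactly when $V>0$, their projected triangle is nondegenerate, and the projection of $E$ lies in the closed triangle and is not a vertex. In that case $V_F=V$.

*Proof.* At least $k+1$ vectors are needed to span a space of dimension $k\ge1$ positively. If $K=\{0\}$, this gives $N\ge n$. Otherwise each team in (21) has at least $n-1$ members; for $n=2$ this follows from $V_\emptyset=0$. A ray requires one more pursuer with $r_i\cdot\xi<0$. A line requires two teams, and $2(n-1)\ge n$.

For $N=n=3$, a line is thus excluded. The cone $K$ is $\{0\}$ exactly in the interior of a nondegenerate triangle, and it is a ray exactly on the open edges of such a triangle. $\square$

### A. Singular Surface and Future Work

Corollary 1 proves, for locally Lipschitz feedback and in every dimension, the bound on the team size that is argued informally in [9]. It also completes the Barrier surface of that paper, which is the spherical piece where $z(I^*)=0$. Where $V>0$, the open vertical walls over a nondegenerate projected triangle belong to the pursuers. There they can approach $V$ but cannot attain it. The three vertical edges belong to the evader.

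We have not treated non-Lipschitz laws with instantaneous measurements, such as ideal sliding modes. Theorem 1(ii) does not apply to them. An analogue of Theorem 1 for unequal speeds is also left for future work.

## V. Examples

*Example 1. Optimal strategies.* Take the data of [9]: $P_1=(9.5,-3,1.4)$, $P_2=(2.5,1.2,1.8)$, $P_3=(6.8,8,2.3)$, and $E=(4.76,0,5.15)$. Here $V\approx1.195$. The projected triangle contains the disk of radius $0.13$ about the projection of $E$, and every $z(r_i)\le-2.85$. Hence $\kappa\ge0.13$, and Theorem 2 with $\delta=0.06$ guarantees $V$ against every evader.

Against (15), the evader can instead copy the heading of $P_3$. The barycentric weight of $P_3$ at the evader's projection is about $0.017$. So $E$ reaches the wall over $P_1P_2$ when the triangle has shrunk by about $1.7\%$, and then it wins as in Theorem 3.

*Example 2. An intermediate value.* Let $E=(0,0,4)$, $P_1=(1,0,3)$, $P_2=(-1,0,3)$, $P_3=(1,0,1)$, and $P_4=(-1,0,1)$. Then $V=3$, and $K$ is the second coordinate axis. Two partitions qualify in (18). The teams $\{1,2\}$ and $\{3,4\}$ have values $3$ and $7/3$. The teams $\{1,4\}$ and $\{2,3\}$ both have value $5/2$. Thus $V_F=5/2$, while pursuers who observe $u_E$ guarantee $3$.

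*Example 3. A parabolic threshold.* Let $N=1$, $E=(0,0,3)$, $P_1=(0,0,1)$, and

$$\Omega_G=\{(s,t,0):s\ge0,\ |t|\le s^\theta\},\qquad 0<\theta<1.$$

Then $V=2$ for every $\theta$. For any heading $a\ne(1,0,0)$, the function $h$ in (8) tends to $+\infty$ along the axis of the target. For $a=(1,0,0)$,

$$h(y)=2(z(y)-2)+\delta(|y-e|-y_1).$$

If $\theta\le1/2$, the coefficient of $\delta$ is bounded on the points within distance $2$ of the target. If $\theta>1/2$, it is unbounded on the target itself. By (11), $V_F=2$ for $\theta\le1/2$ and $V_F=0$ for $\theta>1/2$.

## VI. Conclusions

For equal speeds and point capture, we determined the regions to which locally Lipschitz state feedback can confine an evader. This gives the pursuers' guaranteed value for every closed target, together with explicit decentralized strategies that approach it, and attain it whenever any such feedback does. For a hyperplane, the value was evaluated at every state, including the singular surface. On the interior of the winning region, a single smooth law comes within any prescribed error of the Value, although in the game of [9] no single locally Lipschitz law attains it everywhere.
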